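\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sech}{sech}

\title{Linear Entropy and Loss of the Pseudogap\\ in Unbalanced Bipartite Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bipartite Sherrington-Kirkpatrick (SK) model with two equal layers has the same free energy as the original SK model, whose entropy vanishes as $T^2$ and whose local fields are depleted near zero. This work asks whether that behavior survives when the layers differ in size, and proves that any extensive imbalance destroys it. The entropy becomes of order $T$, and $1-q_{EA}$ is of order $T$ in the larger layer and $T^3$ in the smaller one. As an application, the logarithm of the number of bisections of a dense random bipartite graph which come within $\varepsilon N^{3/2}$ of the optimal cost is shown to be of order $N\varepsilon^{1/2}$ for unequal parts, against $N\varepsilon^{2/3}$ for equal parts. In a second application, to Restricted Boltzmann Machines with random weights, the local fields of the larger layer are shown to have no pseudogap, while those of the smaller layer have a hard gap.
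\end{abstract}

\section{Introduction}
Mean-field spin glasses supply much of our intuition for the energy landscapes of neural networks and of random optimization problems. A central part of that intuition concerns the bottom of the landscape. In the Sherrington-Kirkpatrick (SK) model \cite{SK}, spins which are cheap to flip are rare. The density of local fields is predicted to vanish linearly at the origin, which is known as a pseudogap. Correspondingly, the entropy and $1-q_{EA}$ are of order $T^2$, where $q_{EA}$ is the Edwards-Anderson order parameter. This picture goes back to Thouless, Anderson and Palmer \cite{TAP}, and was developed in \cite{PalmerPond,SommersDupont,Pankov}. It is now the standard example of marginal stability in glasses \cite{MullerWyart}.

The spin glass closest to a Restricted Boltzmann Machine (RBM) is the bipartite SK model, in which a visible layer is coupled to a hidden layer. Hartnett, Parker and Geist \cite{HPG} studied its replica symmetry breaking for an arbitrary ratio of layer sizes, and found the same qualitative features as in the SK model. They also plotted the entropy against temperature for three ratios, and noted that their approximations and simulations deteriorate near $T=0$. It is natural to ask how these curves end. Does the ratio change only the coefficient of $T^2$, or does it change the power?

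We will show that it changes the power, however close to one the ratio may be:
\begin{center}
\begin{tabular}{l|ccc}
 & $1-q_{EA}$, larger layer & $1-q_{EA}$, smaller layer & entropy\\ \hline
replica symmetric ansatz \cite{HPG} & $T$ & $T$ & negative\\
equal layers & $T^2$ & $T^2$ & $T^2$\\
unequal layers & $T$ & $T^3$ & $T$
\end{tabular}
\end{center}
The last row is the new result. The middle row is the familiar SK law, which our argument gives along the way. The mechanism is a feedback between the layers. The fields acting on one layer are pushed away from zero by the fluctuations of the other. The smaller layer feels stronger fluctuations, so it freezes more completely. It then transmits weaker fluctuations to the larger layer, which keeps more of its soft spins and fluctuates still more. Marginal stability fixes only the product of the two values of $1-q_{EA}$, and does not prevent this runaway.

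Our starting point is the formula for the free energy recently proved by Chen, Issa and Mourrat \cite{CIM}, building on \cite{Mourrat,ChenMourrat}.\footnote{Earlier analyses of the bipartite model include \cite{BPR,BGG}. The reduction of balanced models to a single species is treated in \cite{BatesSohn,CIM}, and external fields in \cite{BoursierMourrat}. For the SK model itself, full replica symmetry breaking at all low temperatures was proved in \cite{Lopatto}.} That formula is an infinite-dimensional variational problem, and to our knowledge its low-temperature exponents for unequal layers have been neither derived nor predicted. We make no assumption about the number of levels of replica symmetry breaking. The main new tool is a quantitative comparison between two solutions of the Parisi equation, Lemma~\ref{lem:compare}, which sharpens a monotonicity property due to Panchenko \cite{Panchenko}.

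The paper is organized as follows. In Sec.~\ref{sec:model} we define the model, review the results that we use, and state the main theorem, which is proved in Sec.~\ref{sec:analysis}. In Sec.~\ref{sec:graph} we count near-optimal solutions of the graph partitioning problem of \cite{HPG}. In Sec.~\ref{sec:rbm} we study the local fields of a random RBM. Open questions are collected in Sec.~\ref{sec:conclusion}.

\section{The Bipartite Sherrington-Kirkpatrick Model}\label{sec:model}
We consider $N_v$ visible and $N_h$ hidden spins $v_i,h_j\in\{-1,1\}$, with
\begin{equation}\label{eq:H}
H=-\sum_{i=1}^{N_v}\sum_{j=1}^{N_h}W_{ij}v_ih_j\,,\qquad p(\bm v,\bm h)=\frac{e^{-\beta H}}{Z}\,,\qquad \beta=\frac1T\,.
\end{equation}
The $W_{ij}$ are independent centered Gaussians of variance $(N_vN_h)^{-1/2}$. This is the zero-bias model of \cite{HPG} with $w=1$ and $w_0=0$. Disorder averages are written $[\,\cdot\,]$ and thermal averages $\langle\,\cdot\,\rangle$. We let $N=N_v+N_h\to\infty$ with $N_I/N\to\alpha_I>0$ for $I\in\{v,h\}$, and we label the layers so that $\alpha_v\le\alpha_h$. Put
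\begin{equation}
K=\beta^2\sqrt{\alpha_v\alpha_h}\,,\qquad \Lambda_I=\frac{K}{\alpha_I}\,,\qquad k=\frac{\alpha_h}{\alpha_v}\,,\qquad\text{so that}\quad \Lambda_v=k\Lambda_h\,,\quad \Lambda_v\Lambda_h=\beta^4\,.
\end{equation}
The pressure and the entropy density are
\begin{equation}
A(\beta)=\lim_{N\to\infty}\frac{[\ln Z]}{N}\,,\qquad s(T)=-\lim_{N\to\infty}\frac{[\langle\ln p(\bm v,\bm h)\rangle]}{N}\,.
\end{equation}
The letters $c,C,T_0$ denote positive constants which depend at most on $k$ and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.

\subsection{Review: The Parisi Equation}
A \emph{path} is a bounded, right-continuous, nondecreasing function $a:[0,1)\to[0,\infty)$, and $a(1)$ denotes its supremum. Let $\zeta(t)$ be the Lebesgue measure of $\{x:a(x)\le t\}$. The Parisi equation is
\begin{equation}
\partial_t\Phi+\tfrac12\left(\partial_z^2\Phi+\zeta(t)(\partial_z\Phi)^2\right)=0\,,\qquad \Phi(t,z)=\ln(2\cosh z)-\tfrac t2\quad\text{for }t\ge a(1)\,.
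\end{equation}
We write $\phi(a)=\Phi(0,0)$, $m=\partial_z\Phi$, $\chi=\partial_z^2\Phi$ and $f=1-m^2$. With $B$ a Brownian motion, define
\begin{equation}
\dd X_t=\zeta(t)m(t,X_t)\dd t+\dd B_t\,,\quad X_0=0\,,\qquad \Gamma(t)=\E\, m(t,X_t)^2\,,\qquad D=1-\Gamma\,.
\end{equation}

The following facts are standard \cite{AC,JT}; see also \cite[Sec.~2]{Lopatto}. The function $m(t,\cdot)$ is odd and increases from $-1$ to $1$, its spatial derivatives are continuous and bounded, and $0<\chi\le1$. Along $X$,
\begin{equation}\label{eq:ito}
\dd m=\chi\,\dd B\,,\qquad \dd\chi=-\zeta\chi^2\dd t+\partial_z\chi\,\dd B\,.
\end{equation}
Thus $\Gamma$ is $C^1$, with $\Gamma'(t)=\E\chi(t,X_t)^2>0$. When $a$ is approximated uniformly by step paths, $\Phi$, its spatial derivatives and $X$ converge uniformly on bounded time intervals. Applications of It\^o's formula and of the maximum principle may therefore be made for step paths and passed to the limit.

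\subsection{Review: Free Energy}
For pairs of paths $a=(a_v,a_h)$ and $q=(q_v,q_h)$, and for $\xi(x,y)=Kxy$, let
\begin{equation}
\mathcal P(q,a)=\sum_I\alpha_I\left(\phi(a_I)+\frac12\int_0^1a_Iq_I\,\dd x\right)+\frac12\int_0^1\big(\xi(1,1)-\xi(q_v,q_h)\big)\dd x\,.
\end{equation}
A subscript $I$ on $\zeta,\Gamma,D$ refers to the path $a_I$. We use three results of \cite{CIM}.\footnote{They are Theorem 1.1, Propositions 2.2 and 2.5, and Eq.~(1.11) there; for the last see also \cite{ChenMourrat}. The dictionary is $t=1/2$, $q'_I=a_I/2$, $p_I=\alpha_Iq_I$ and $\psi_\circ(a/2)=\ln2-\phi(a)$. Eq.~(1.11) gives a critical point with $\mathcal P\le A$, and (F1) and (F2) give the reverse inequality. Factors $1+o(1)$ in the covariance do not affect the limit.}
\begin{itemize}
\item[(F1)] $A=\inf_q\sup_a\mathcal P(q,a)$. Suppose that an independent centered Gaussian process $Y(\bm v)$ with covariance $\gamma N(\bm v\cdot\bm v'/N_v)^n$ is added to $-\beta H$. Then the new pressure $A_{\gamma,n}$ is given by the same formula with $\xi(x,y)=Kxy+\gamma x^n$.
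\item[(F2)] The functional $\phi$ is concave in the path, with gradient $-\frac12\Gamma\circ a$. Hence $a$ maximizes $\mathcal P(q,\cdot)$ whenever $q_I=\Gamma_I\circ a_I$ for both layers.
\item[(F3)] There is a pair $(q,a)$ with $\mathcal P(q,a)=A$ and
\begin{equation}\label{eq:saddle}
q_v=\Gamma_v\circ a_v\,,\qquad a_v=\Lambda_vq_h\,,\qquad v\leftrightarrow h\,.
\end{equation}
\end{itemize}
We call any pair as in (F3) a \emph{Parisi solution}. Its Edwards-Anderson parameters are by definition $q_I(1)$, and we put $\Delta_I=1-q_I(1)$. Uniqueness will not be needed.

\begin{theorem}\label{thm:main}
For every $T>0$ the limit $s(T)$ exists, and every Parisi solution satisfies $q_v\ge q_h$ on $[0,1)$ and $\Delta_v\Delta_h\le4T^4$. For $T\le T_0$:
\begin{itemize}
\item[(a)] if $\alpha_v<\alpha_h$, then $s(T)\asymp T$, $\ \Delta_h\asymp T$ and $\ \Delta_v\asymp T^3$;
\item[(b)] if $\alpha_v=\alpha_h$, then $s(T)\asymp T^2$ and $\Delta_v=\Delta_h\asymp T^2$.
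\end{itemize}
\end{theorem}

\section{Low-Temperature Analysis}\label{sec:analysis}
We first derive estimates for a single path. We then extract a stability condition from the variational formula, and finally couple the layers through Eq.~\ref{eq:saddle}.

\subsection{Single-Layer Analysis}
In this subsection the path is arbitrary and all constants are absolute. Write $\E_{t,z}$ for the expectation given $X_t=z$. For $L\ge\max(t,a(1))$, Eq.~\ref{eq:ito} gives
\begin{equation}\label{eq:rep}
\chi(t,z)=\E_{t,z}\Big(\sech^2X_L+\int_t^L\zeta\chi^2\,\dd u\Big)\,,\qquad f(t,z)=\E_{t,z}\Big(\sech^2X_L+\int_t^L\chi^2\,\dd u\Big)\,.
\end{equation}
It follows that
\begin{equation}\label{eq:chi}
\zeta(t)f\le\chi\le f\,,\qquad \Gamma'\le D\,.
\end{equation}
Similarly, $\chi(t,z)\le\E_{t,z}\chi(u,X_u)+\zeta(t+\tau)f(t,z)$ for $t\le u\le t+\tau$. We average over $u$, apply Cauchy-Schwarz and Eq.~\ref{eq:rep}, and use $f\le\sqrt f$, to find
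\begin{equation}\label{eq:chiupper}
\chi(t,z)\le\big(\tau^{-1/2}+\zeta(t+\tau)\big)\sqrt{f(t,z)}\qquad(\tau>0)\,.
\end{equation}

Let $P(t,z)$ be the density of $X_t$ for $t>0$, and let $\Psi(t,z)=\zeta(t)(\Phi(t,z)-\Phi(t,0))$. Call a function of $z$ \emph{unimodal} if it is even and nonincreasing in $|z|$. For a step path, $Pe^{-\zeta\Phi}$ evolves by the heat equation between the jumps of $\zeta$, and is multiplied by a negative power of $e^{\Phi}$ at each jump. Both operations preserve unimodality, so $Pe^{-\Psi}$ is unimodal, and this passes to general paths.\footnote{This observation and the lower bound in Eq.~\ref{eq:chi} are contained in the stronger shape inequalities (S4) and (S2) of Lopatto \cite{Lopatto}, who also uses the magnetization as an integration variable.} For $z\ge0$, Eq.~\ref{eq:chi} gives $\partial_z\ln\sqrt f=-m\chi/f\le-\partial_z\Psi$, so $\sqrt f e^\Psi$ is unimodal too. Taking products,
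\begin{equation}\label{eq:unimodal}
P\sqrt f\quad\text{and}\quad Pfe^{\Psi}\quad\text{are unimodal.}
\end{equation}

\begin{lemma}\label{lem:decay}
If $\chi(t,\cdot)\ge\gamma f(t,\cdot)$ with $\gamma\ge0$, then $\Gamma'(t)\ge\frac12\gamma^2D(t)$. In particular $\Gamma'\ge\frac12\zeta^2D$, and $D(t)\le D(a(1))e^{-(t-a(1))/2}$ for $t\ge a(1)$.
\end{lemma}
\begin{proof}
The case $t=0$ is immediate since $f(0,0)=1$. For $t>0$ we change variables, $\dd m=\chi\,\dd z$. Both $1-m^2$ and $P\sqrt{1-m^2}$ are nonincreasing in $|m|$, so they are positively correlated under the arcsine law on $(-1,1)$. The first has mean $1/2$ under that law. Therefore
\[
\Gamma'=\int\chi P\,\dd m\ge\gamma\int(1-m^2)P\,\dd m\ge\frac\gamma2\int P\,\dd m=\frac\gamma2\int\chi P\,\dd z\ge\frac{\gamma^2}2D\,.\qedhere
\]
\end{proof}

The drift of $X$ depletes the density near the origin. We measure its accumulated strength by
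\begin{equation}
Q(t)=\int_0^t\zeta(u)^2\,\dd u\,,\qquad J(t)=\int_0^t\frac{\zeta(u)}{\sqrt{t-u}}\,\dd u\,.
\end{equation}

\begin{lemma}\label{lem:density}
For every $t>0$,
\[
e^{-J(t)-Q(t)/2}\;\E\left(e^{-\zeta(t)|B_t|}f(t,B_t)\right)\le D(t)\le\E f(t,B_t)\,.
\]
\end{lemma}
\begin{proof}
The drift is odd, so $|X|$ is a reflected diffusion with nonnegative drift. It dominates $|B|$ stochastically, which gives the upper bound. By Girsanov's theorem, the ratio of $P(t,z)$ to the density of $B_t$ is the mean of $\exp(\int_0^t\zeta m\,\dd B-\frac12\int_0^t\zeta^2m^2\dd u)$ given $B_t=z$, where $m=m(u,B_u)$. Under this conditioning $B$ has drift $(z-B_u)/(t-u)$, whose mean absolute value is at most $|z|/t+(t-u)^{-1/2}$. The exponent thus has mean at least $-\zeta(t)|z|-J(t)-Q(t)/2$, and Jensen's inequality gives the lower bound.
\end{proof}

The next lemma drives the feedback between the layers. Its case $\epsilon=0$ is a version of the monotonicity used in \cite{Panchenko,CIM}. What we need in addition is the exponential gain.

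\begin{lemma}\label{lem:compare}
Let $a,\tilde a$ be paths with $\tilde a\le ka+\kappa$, where $k\ge1$ and $\kappa\ge0$. If $0\le\epsilon\le\sqrt k-1$ and $\epsilon<1$, then for all $t\ge0$,
\begin{equation}
\tilde D(kt+\kappa)\le\frac{e^{-\epsilon Q(t)/2}}{1-\epsilon}\,D(t)\,.
\end{equation}
\end{lemma}
\begin{proof}
Rescale the objects belonging to $\tilde a$ by
\[
\hat\zeta(t)=\sqrt k\,\tilde\zeta(kt+\kappa)\,,\qquad \hat m(t,z)=\tilde m(kt+\kappa,\sqrt k z)\,,\qquad \hat X_t=k^{-1/2}\tilde X_{kt+\kappa}\,.
\]
Then $\hat X$ has unit noise and drift $\hat\zeta\hat m$, and the hypothesis gives $\hat\zeta\ge(1+\epsilon)\zeta$. The difference $w=\hat m-m$ solves
\begin{equation}\label{eq:w}
\partial_tw+\tfrac12\partial_z^2w+\hat\zeta\hat m\,\partial_zw+\hat\zeta\chi\,w=-(\hat\zeta-\zeta)m\chi\,.
\end{equation}
On $z\ge0$ the right side is nonpositive, $w(t,0)=0$, and $w=\tanh(\sqrt kz)-\tanh z\ge0$ for large $t$. The maximum principle gives $\hat m\ge m$ on $z\ge0$. The special case $\tilde a=a$, $k=1$ shows that $m(t,z)$ is nondecreasing in $t$ for $z\ge0$. Hence $\Psi(t,z)$ is nondecreasing in $t$ for every $z$.

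Let $X'$ start at $0$ and have unit noise and drift $(1+\epsilon)\zeta m$. By comparison of reflected diffusions, $|\hat X_t|$ dominates $|X'_t|$. Since $1-\hat m^2\le f$ and $f$ is unimodal, Girsanov's theorem gives
\[
\tilde D(kt+\kappa)\le\E f(t,X'_t)\le\E\left(f(t,X_t)\,e^{\epsilon M_t}\right)\,,\qquad M_t=\int_0^t\zeta(u)m(u,X_u)\,\dd B_u\,.
\]
We apply It\^o's formula to $\Psi(t,X_t)$, discard the nonnegative increments in the time variable, and use Eq.~\ref{eq:chi}:
\[
\Psi(t,X_t)\ge M_t+\int_0^t\left(\zeta^2m^2+\tfrac12\zeta\chi\right)\dd u\ge M_t+\tfrac12Q(t)\,.
\]

It remains to show that $\E(fe^{\epsilon\Psi})\le D/(1-\epsilon)$ at time $t$. This is trivial if $t=0$ or $\zeta(t)=0$. Otherwise, by Eq.~\ref{eq:unimodal}, the functions $Pfe^\Psi$ and $e^{\epsilon\Psi}$ are negatively correlated under the probability measure proportional to $e^{-\Psi}\dd z$. Thus
\[
\frac{\E(fe^{\epsilon\Psi})}{\E f}\le\frac{\int e^{-(1-\epsilon)\Psi}\dd z}{\int e^{-\Psi}\dd z}\le\frac1{1-\epsilon}\,,
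\]
where the last step uses the convexity inequality $\Psi(t,(1-\epsilon)z)\le(1-\epsilon)\Psi(t,z)$.
\end{proof}

The last lemma allows us to avoid assuming that replica symmetry is broken continuously.

\begin{lemma}\label{lem:gap}
Suppose $\zeta\equiv x$ on $[t_0,t_1)$, where $t_1=a(1)$ and $\tau=t_1-t_0>0$. Then the mean slope $G=(\Gamma(t_1)-\Gamma(t_0))/\tau$ satisfies
\[
\Gamma'(t_0)\ge c\,(1+x^2\tau)\,G\,,\qquad G\le Ce^{x^2\tau/2}D(t_1)\,.
\]
\end{lemma}
\begin{proof}
By Eq.~\ref{eq:chi}, $G\le\min(1,\tau^{-1})D(t_0)$. Given $X_{t_0}=z$, the density of $y=X_{t_1}$ is proportional to $e^{-(y-z)^2/2\tau}\cosh^xy$. This family has a monotone likelihood ratio in $z$, and $(1-\tanh y)/\sech^2y$ decreases in $y$. For $z\ge0$ we therefore have
\begin{equation}\label{eq:gap}
\frac{f(t_0,z)}{\E_{t_0,z}\sech^2y}\le\frac{2\,\E_{t_0,z}(1-\tanh y)}{\E_{t_0,z}\sech^2y}\le\frac{2}{\E_{t_0,0}\sech^2y}\le\frac{2\,\E e^{x|B_\tau|}}{\E\sech^2B_\tau}\le C\sqrt{1+\tau}\,e^{x^2\tau/2}\,.
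\end{equation}
The left side is even in $z$. Averaging gives $D(t_0)\le C\sqrt{1+\tau}\,e^{x^2\tau/2}D(t_1)$, and hence the second claim.

If $x^2\tau\ge1$, Lemma~\ref{lem:decay} gives $\Gamma'(t_0)\ge\frac12x^2D(t_0)\ge\frac12x^2\tau G$. If $x^2\tau<1$, Eqs.~\ref{eq:rep} and \ref{eq:gap} give $\chi(t_0,\cdot)\ge c(1+\tau)^{-1/2}f(t_0,\cdot)$. The same lemma then gives $\Gamma'(t_0)\ge cD(t_0)/(1+\tau)\ge cG/2$.
\end{proof}

\subsection{Entropy and Stability}\label{sec:entropy}
We begin by rewriting $\phi$. Let $S(z)=\ln(2\cosh z)-z\tanh z$ be the entropy of a spin in a field $z$. Along $X$, the function $\Phi-zm$ has drift $-\frac12\zeta m^2-\chi$, and it equals $S(z)-t/2$ for $t\ge a(1)$. Since $D$ decays exponentially, $\E S(X_t)\to0$, and Eq.~\ref{eq:rep} gives $\E\chi(t,X_t)=\int_t^\infty\zeta\Gamma'\,\dd u$. Hence
\[
\phi(a)=\int_0^\infty\Big(u\,\zeta\,\Gamma'-\tfrac12(1-\zeta\Gamma)\Big)\dd u=\frac12\int_0^1\left(\int_{a(x)}^\infty u\,\Gamma'(u)\,\dd u-a(x)\Gamma(a(x))\right)\dd x\,.
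\]
In the second step we inserted $\zeta(u)=\int_0^1\mathbf 1\{a(x)\le u\}\dd x$ and used $\int_t^\infty u\Gamma'\,\dd u=tD(t)+\int_t^\infty D\,\dd u$. By (F1) and (F2), every pair of paths now provides an upper bound,
\begin{equation}\label{eq:trial}
A\le\mathcal J(a):=\int_0^1\left(\sum_I\frac{\alpha_I}2\int_{a_I(x)}^\infty u\,\Gamma_I'(u)\,\dd u+\frac K2\Big(1-\Gamma_v(a_v(x))\Gamma_h(a_h(x))\Big)\right)\dd x\,,
\end{equation}
with equality for a Parisi solution.

From now on we fix a Parisi solution. Let $\mu$ be the law of $(a_v(x),a_h(x))$ for uniform $x$, and let $\Sigma$ be its support. By Eq.~\ref{eq:saddle},
\begin{equation}\label{eq:support}
t_v=\Lambda_v\Gamma_h(t_h)\,,\qquad t_h=\Lambda_h\Gamma_v(t_v)\qquad\text{for }t=(t_v,t_h)\in\Sigma\,.
\end{equation}
Thus $\Sigma$ is a compact subset of a strictly increasing curve, and $\zeta_v(t_v)=\zeta_h(t_h)$ on $\Sigma$. Its largest point is $t^*=(a_v(1),a_h(1))$, and $\Delta_I=D_I(t_I^*)$.

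If $\beta$ is varied with $a$ held fixed, then $\mathcal J(a)$ changes only through $K$. The convex function $A(\beta)$ is thus touched from above by a smooth function, so it is differentiable, with $\beta A'=K\int_0^1(1-q_vq_h)\dd x$. By convexity the finite-$N$ derivatives converge to $A'$. The entropy density therefore exists, and it is given by
\begin{equation}
s=A-\beta A'=\int U\,\dd\mu\,,\qquad U(t)=\sum_I\frac{\alpha_I}2\int_{t_I}^\infty u\,\Gamma_I'(u)\,\dd u-\frac K2\big(1-\Gamma_v(t_v)\Gamma_h(t_h)\big)\,.
\end{equation}
Next we vary $\mu$, as is done for a single species in \cite{AC,JT}.

\begin{lemma}\label{lem:variation}
Let $L\ge\max(1,t_v^*,t_h^*)$, $t\in[0,L]^2$ and $\theta\in[0,1]$. Let $a_I^\theta$ be the quantile functions of the marginals of $\mu^\theta=(1-\theta)\mu+\theta\delta_t$. There is a constant $C_\beta$, depending only on $\beta$ and $k$, such that $|\Gamma_I^\theta-\Gamma_I|\le e^{C_\beta L}\theta$ on $[0,L]$ and
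\begin{equation}
\mathcal J(a^\theta)\le A+\theta\,(s-U(t))+e^{C_\beta L}\theta^2\,.
\end{equation}
\end{lemma}
\begin{proof}
In this proof $O(\cdot)$ hides a factor $e^{C_\beta L}$. For either layer, $\zeta^\theta-\zeta=\theta(\mathbf 1_{[t_I,\infty)}-\zeta)$ has $L^1$ norm at most $\theta L$. The difference $m^\theta-m$ solves Eq.~\ref{eq:w} with $(\hat\zeta,\hat m)=(\zeta^\theta,m^\theta)$ and vanishes at time $L$, so $|m^\theta-m|\le\theta Le^L$. Gronwall's inequality then gives $X^\theta-X=O(\theta)$, and so $\Gamma^\theta-\Gamma=O(\theta)$ on $[0,L]$. It\^o's formula for $\Phi^\theta-\Phi$ along $X$ gives
\begin{align*}
\phi(a_I^\theta)-\phi(a_I)&=\frac12\E\int_0^L\left((\zeta^\theta-\zeta)(m^\theta)^2+\zeta(m^\theta-m)^2\right)\dd u\\
&=\frac\theta2\int\left(\int_{t_I}^{t'_I}\Gamma_I(u)\,\dd u\right)\mu(\dd t')+O(\theta^2)\,.
\end{align*}

Among all couplings of the marginals of $\mu^\theta$, the monotone one maximizes the mean of $\Gamma_v^\theta\Gamma_h^\theta$. Hence $\mathcal J(a^\theta)\le\sum_I\alpha_I\phi(a_I^\theta)+\int g^\theta\dd\mu^\theta$, with equality at $\theta=0$, where
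\[
g^\theta(t')=\sum_I\frac{\alpha_I}2t'_I\,\Gamma^\theta_I(t'_I)+\frac K2\big(1-\Gamma^\theta_v(t'_v)\Gamma^\theta_h(t'_h)\big)\,.
\]
On $\Sigma$, the terms of $g^\theta-g^0$ that are linear in $\Gamma_I^\theta-\Gamma_I$ cancel by Eq.~\ref{eq:support}. So $\int(g^\theta-g^0)\dd\mu^\theta=O(\theta^2)$. The total first-order change is $\theta(V(t)-\int V\dd\mu)$, with $V(t)=g^0(t)-\sum_I\frac{\alpha_I}2\int_0^{t_I}\Gamma_I\,\dd u$. An integration by parts shows that $V+U$ is constant.
\end{proof}

Since $\mathcal J(a^\theta)\ge A$, letting $\theta\to0$ shows that $U\le s$ everywhere. As $s=\int U\dd\mu$, we have $U=s$ on $\Sigma$. The derivatives of $U$ are
\begin{equation}\label{eq:dU}
\frac{\partial U}{\partial t_v}=-\frac{\alpha_v}2\,\Gamma_v'(t_v)\big(t_v-\Lambda_v\Gamma_h(t_h)\big)\,,\qquad v\leftrightarrow h\,.
\end{equation}
For $t\in\Sigma$ and a small displacement $e\in[0,\infty)^2$, this yields
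\[
0\ge U(t+e)-U(t)=-\frac{\alpha_v}4\Gamma_v'e_v^2-\frac{\alpha_h}4\Gamma_h'e_h^2+\frac K2\Gamma_v'\Gamma_h'e_ve_h+o(|e|^2)\,.
\]
Choosing $e_I$ proportional to $(\alpha_I\Gamma_I')^{-1/2}$ gives the bipartite form of the de Almeida-Thouless condition \cite{AT},
\begin{equation}\label{eq:AT}
\beta^4\,\Gamma_v'(t_v)\Gamma_h'(t_h)\le1\qquad(t\in\Sigma)\,.
\end{equation}
Combined with Lemma~\ref{lem:decay}, it implies
\begin{equation}\label{eq:stab}
\beta^4\,\zeta_h(t_h)^4\,D_v(t_v)D_h(t_h)\le4\qquad(t\in\Sigma)\,.
\end{equation}
At $t=t^*$ this is the bound $\Delta_v\Delta_h\le4T^4$.

Evaluating $s=U(t^*)$ with Eq.~\ref{eq:support}, we obtain an entropy of the form proposed in \cite{TAP},
\begin{equation}
s=\sum_I\frac{\alpha_I}2\int_{t_I^*}^\infty D_I\,\dd u-\frac K2\Delta_v\Delta_h\,.
\end{equation}
After time $t_I^*$ the process $S(X_u)$ has drift $-\frac12\sech^2X_u$, so $\frac12\int_{t_I^*}^\infty D_I\,\dd u=\E S(X_{t_I^*})$. This is at least $\Delta_I\ln2$, because $S\ge(\ln2)\sech^2$. It is at most $\Delta_I$ by Lemma~\ref{lem:decay}. Moreover, $\Delta_v\Delta_h\le4T^4$ gives
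\[
\tfrac K2\Delta_v\Delta_h\le\sqrt{\alpha_v\Delta_v\,\alpha_h\Delta_h}\le\tfrac12(\alpha_v\Delta_v+\alpha_h\Delta_h)\,.
\]
At every temperature, therefore,
\begin{equation}\label{eq:entropy}
\left(\ln2-\tfrac12\right)(\alpha_v\Delta_v+\alpha_h\Delta_h)\le s\le\alpha_v\Delta_v+\alpha_h\Delta_h\,.
\end{equation}

\subsection{Marginality}
We now show that the bound on $\Delta_v\Delta_h$ is saturated up to a constant:
\begin{equation}\label{eq:product}
cT^4\le\Delta_v\Delta_h\le4T^4\qquad(T\le1)\,.
\end{equation}
For $t\in\Sigma\setminus\{t^*\}$, let $G_I$ be the mean slope of $\Gamma_I$ on $[t_I,t_I^*]$. Subtracting Eq.~\ref{eq:support} at the two points gives $\beta^4G_vG_h=1$. There are three cases.

If $t^*$ is an accumulation point of $\Sigma$, we let $t\to t^*$ and use Eq.~\ref{eq:chi} to obtain $1=\beta^4\Gamma_v'(t_v^*)\Gamma_h'(t_h^*)\le\beta^4\Delta_v\Delta_h$.

If $t^*$ has an immediate predecessor $t$ in $\Sigma$, then Lemma~\ref{lem:gap} applies to both layers, with a common $x$ and with $\tau_I=t_I^*-t_I$. Its first inequality and Eq.~\ref{eq:AT} give $(1+x^2\tau_v)(1+x^2\tau_h)\le C$. Its second inequality then gives $1=\beta^4G_vG_h\le C\beta^4\Delta_v\Delta_h$.

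If $\Sigma=\{t^*\}$, there is no drift before time $t_I^*\le\Lambda_I$. Then $\Delta_I=\E\sech^2B_{t_I^*}\ge cT$ for both layers, which is more than enough.

\subsection{Ordering of the Layers}
For the rest of this section $\Lambda,\zeta,\chi,f,D,Q,J$ refer to the hidden layer. For $t\in\Sigma$ we write $d_I=D_I(t_I)$, so that Eq.~\ref{eq:support} reads
\begin{equation}\label{eq:d}
t_v=k\Lambda(1-d_h)\,,\qquad t_h=\Lambda(1-d_v)\,.
\end{equation}
Let $\kappa$ be the maximum over $\Sigma$ of $t_v-kt_h=k\Lambda(d_v-d_h)$, and suppose that $\kappa>0$. We have $a_v\le ka_h+\kappa$, so Lemma~\ref{lem:compare} applies with $\epsilon=0$. At a maximizing point it gives $d_v=D_v(kt_h+\kappa)\le D_h(t_h)=d_h$, contradicting $\kappa>0$. Hence
\begin{equation}\label{eq:order}
d_v\le d_h\ \text{ on }\Sigma\,,\qquad a_v\le ka_h\,,\qquad q_v\ge q_h\,.
\end{equation}
When $k=1$ the layers may be exchanged, so $\Delta_v=\Delta_h$. Theorem~\ref{thm:main}(b) then follows from Eqs.~\ref{eq:entropy} and \ref{eq:product}.

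\subsection{Unequal Layers}
Suppose now that $k>1$, and set $\epsilon=\min(\sqrt k-1,\frac12)$. The constants $c,C$ in this subsection are absolute. We first bound the drift of the hidden layer in a scale-invariant way. Lemma~\ref{lem:compare} will improve this bound by a small power, which makes the effect of the drift summable over scales.

\subsubsection{A Scale-Invariant Bound}
For $0\le u<\Lambda$ put $\delta=1-u/\Lambda$. If $\zeta(u)>0$, let $t$ be the largest point of $\Sigma$ with $t_h\le u$. Then $\zeta(u)=\zeta(t_h)$. Since $\beta^4\ge\Lambda^2$, Eqs.~\ref{eq:stab} and \ref{eq:d} give
\begin{equation}\label{eq:zeta0}
\Lambda^2\zeta(u)^4\,d_vd_h\le4\,,\qquad d_v\ge\delta\,.
\end{equation}
Using $d_h\ge d_v$, and then Eq.~\ref{eq:chiupper} with $\tau=(\Lambda-u)/2$, we find for all $0\le u<\Lambda$ that
\begin{equation}\label{eq:apriori}
\zeta(u)^2\le\frac2{\Lambda-u}\,,\qquad \chi(u,z)^2\le\frac{12f(u,z)}{\Lambda-u}\,,\qquad -\frac{D'(u)}{D(u)}\le\frac{12}{\Lambda-u}\,.
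\end{equation}
For $|z|\le\frac15\sqrt{\Lambda-u}$ it follows that $f(u,z)\ge\frac12$ and $\zeta(u)|z|\le1$. The variable $B_u$ lies in this interval with probability at least $c\sqrt\delta$, so Lemma~\ref{lem:density} gives $D(u)\ge c\sqrt\delta\,e^{-J(u)-Q(u)/2}$.

In the integral $J(u)$, the times within $\Lambda-u$ of $u$ contribute at most $2\zeta(u)\sqrt{\Lambda-u}\le3$. By Cauchy-Schwarz, the remaining times contribute at most $\sqrt{Q(u)\ln(1/\delta)}\le Q(u)+\frac14\ln(1/\delta)$. Therefore
\begin{equation}\label{eq:Dlower}
D(u)\ge c\,\delta^{3/4}e^{-3Q(u)/2}\,.
\end{equation}

\subsubsection{Amplification of the Imbalance}
Fix $t\in\Sigma$, and let $r=d_h/d_v\ge1$ and $u=t_v/k$. By Eq.~\ref{eq:d}, we have $u\le t_h$ and $(\Lambda-u)/(\Lambda-t_h)=r$. Integrating Eq.~\ref{eq:apriori} from $u$ to $t_h$ gives
\[
D(u)\le r^{12}d_h\,,\qquad Q(t_h)\le Q(u)+2\ln r\,.
\]
By Eq.~\ref{eq:order}, Lemma~\ref{lem:compare} applies with $\kappa=0$, and so
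\[
d_v=D_v(ku)\le2e^{-\epsilon Q(u)/2}D(u)\le2e^{-\epsilon Q(u)/2}\,r^{13}d_v\,.
\]
It follows that $Q(t_h)\le(27/\epsilon)\ln(2r)$. We insert this in Eq.~\ref{eq:Dlower} at the time $t_h$, where $\delta=d_v$, and obtain
\[
r\,d_v=D(t_h)\ge c\,d_v^{3/4}(2r)^{-41/\epsilon}\,.
\]
Thus $(2r)^{42/\epsilon}\ge c\,d_v^{-1/4}$. With $\eta=\epsilon/168$, we have shown that
\begin{equation}\label{eq:amplify}
d_h\ge c\,d_v^{\,1-\eta}\qquad\text{on }\Sigma\,.
\end{equation}

\subsubsection{The Exponents}
Substituting Eq.~\ref{eq:amplify} in Eq.~\ref{eq:zeta0} improves the bound on the drift to $\zeta(u)\le C\Lambda^{-1/2}\delta^{-1/2+\eta/4}$. Consequently,
\[
Q(\Lambda)\le C\int_0^1\delta^{-1+\eta/2}\dd\delta\le\frac C\eta\,,\qquad J(\Lambda)\le C\int_0^1\delta^{-1+\eta/4}\dd\delta\le\frac C\eta\,,
\]
uniformly in the temperature. We have $t_h^*\le\Lambda$, and $f=\sech^2z$ from time $t_h^*$ onward. Lemma~\ref{lem:density}, applied at the times $\Lambda$ and $t_h^*=\Lambda(1-\Delta_v)$, now gives
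\begin{equation}\label{eq:final}
\frac{c\,e^{-C/\epsilon}}{\sqrt{1+\Lambda}}\le D(\Lambda)\le\Delta_h\le\sqrt{\frac2{\pi\Lambda(1-\Delta_v)}}\,.
\end{equation}
Here $\Lambda=k^{-1/2}T^{-2}$, and $\Delta_v\le2T^2$ because $\Delta_v\le\Delta_h$. Hence $\Delta_h\asymp T$ for $T\le\frac12$. Then Eq.~\ref{eq:product} gives $\Delta_v\asymp T^3$, and Eq.~\ref{eq:entropy} gives $s\asymp T$. This completes the proof of Theorem~\ref{thm:main}.

To leading order, the upper bound in Eq.~\ref{eq:final} is the replica symmetric value of $1-q_h$ found in \cite{HPG}. That ansatz therefore has the right order for the larger layer, and is wrong by two powers of $T$ for the smaller one.

\section{Application: Graph Partitioning}\label{sec:graph}
In this section we return to the optimization problem introduced in \cite{HPG}, following Fu and Anderson \cite{FuAnderson}. Let $N_v,N_h$ be even, and let each of the $N_vN_h$ possible edges be present independently with a fixed probability $p\in(0,1)$. A \emph{bisection} is a configuration with $\sum_iv_i=\sum_jh_j=0$. Its cost $\mathcal C$ is the number of edges whose endpoints have opposite signs. The ground state energy determines the optimal cost $\mathcal C^*$. The entropy determines the number $\mathcal N(\varepsilon)$ of bisections with $\mathcal C\le\mathcal C^*+\varepsilon N^{3/2}$. Constants in this section may also depend on $p$.

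\begin{theorem}\label{thm:graph}
For each sufficiently small fixed $\varepsilon>0$, with probability tending to one,
\[
\frac1N\ln\mathcal N(\varepsilon)\asymp\begin{cases}\varepsilon^{1/2}\,,&\alpha_v\ne\alpha_h\,,\\ \varepsilon^{2/3}\,,&\alpha_v=\alpha_h\,.\end{cases}
\]
\end{theorem}
\begin{proof}
Let $\Omega_{ij}\in\{0,1\}$ indicate the edges. Let $\tilde H$ be the Hamiltonian of Eq.~\ref{eq:H} with couplings $(\Omega_{ij}-p)(p(1-p))^{-1/2}(N_vN_h)^{-1/4}$. On bisections,
\[
\mathcal C=\tfrac12\sum_{i,j}\Omega_{ij}+\tfrac12\sqrt{p(1-p)}\,(N_vN_h)^{1/4}\tilde H\,.
\]
So $\mathcal N(\varepsilon)$ counts the bisections with $\tilde H\le\min\tilde H+(\varepsilon'+o(1))N$, where the minimum is over bisections and $\varepsilon'$ is a fixed multiple of $\varepsilon$.

We first check that the constraint does not change the pressure. Let $Z'$ be the Gaussian partition function restricted to bisections. Multiplying the rows and columns of $W$ by independent random signs preserves $Z$ and the law of $W$. The ratio $Z'/Z$ lies in $[0,1]$, and its mean over the signs is the fraction of configurations that are bisections, which is at least $N^{-2}$. Thus $Z'\ge Z/(2N^2)$ with probability at least $1/(2N^2)$. By Gaussian concentration, deviations of order $N$ in $\ln Z$ or $\ln Z'$ are exponentially unlikely. Hence $[\ln Z']=[\ln Z]+o(N)$.

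Next we replace the couplings one at a time by those of $\tilde H$, as in the universality argument of \cite{CarmonaHu}. The first two moments agree and the third derivatives of $\ln Z'$ are $O(\beta^3)$, so the mean changes by $O(\beta^3\sqrt N)$. Call the resulting partition function $\tilde Z$. The Efron-Stein inequality bounds the variance of $\ln\tilde Z$ by $O(\beta^2N)$. So $N^{-1}\ln\tilde Z\to A(\beta)$ in probability for each $\beta$.

Since $0\le\ln\tilde Z+\beta\min\tilde H\le N\ln2$, the ratio $\min\tilde H/N$ converges in probability to a constant $e_0$, and $-TA=e_0-\int_0^Ts$. Since $A$ is differentiable, $\tilde H/N$ concentrates under the Gibbs measure at $e(T)=-TA+Ts(T)\le e_0+Ts(T)$. The inequality $\mathcal N\le\tilde Z\exp(\beta\min\tilde H+\beta\varepsilon'N+o(N))$ and the monotonicity of $s$ give
\[
N^{-1}\ln\mathcal N\le\varepsilon'/T+s(T)+o(1)\,.
\]
Conversely, if $Ts(T)<\varepsilon'$, then almost all of the Gibbs mass lies on bisections which are counted by $\mathcal N$ and have weight $e^{-Ns(T)+o(N)}$ each. Then $N^{-1}\ln\mathcal N\ge s(T)-o(1)$. By Theorem~\ref{thm:main}, $s\asymp T^\nu$ with $\nu=1$ or $2$. Taking $T$ to be a small multiple of $\varepsilon^{1/(1+\nu)}$ proves both bounds.
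\end{proof}

\section{Application: Restricted Boltzmann Machines}\label{sec:rbm}
An RBM is used through its visible marginal $p(\bm v)$, and it is sampled by updating each layer in the local fields produced by the other,
\begin{equation}
\lambda_j^{(h)}=\sum_iW_{ij}v_i\,,\qquad \lambda_i^{(v)}=\sum_jW_{ij}h_j\,.
\end{equation}
We now study these objects for the finite system of Eq.~\ref{eq:H}. Let $\Prob$ be the joint law of the weights and one Gibbs sample. ``With high probability'' refers to $\Prob$ as $N\to\infty$.

\begin{theorem}\label{thm:rbm}
Let $\alpha_v<\alpha_h$. For each $T\le T_0$, the following hold for all sufficiently large $N$, with constants that do not depend on $T$.
\begin{itemize}
\item[(a)] The visible marginal has entropy $-[\langle\ln p(\bm v)\rangle]\le CT^3N$.
\item[(b)] The larger layer has no pseudogap: the density of $\lambda_j^{(h)}$ is everywhere at least $c$ times the centered Gaussian density of variance $\sqrt{N_v/N_h}$.
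\item[(c)] The smaller layer has a hard gap: $\Prob\big(v_i\lambda_i^{(v)}\le c\big)\le2e^{-c/T}$.
\end{itemize}
\end{theorem}

For equal layers (b) is false. It would force the conditional entropy of $\bm h$ given $\bm v$ to be at least $cTN$, whereas the total entropy is of order $T^2N$.

\subsection{Entropy of the Visible Layer}
We will prove that
\begin{equation}\label{eq:heavy}
\Prob\big(p(\bm v)\le e^{-N\sigma}\big)\to0\qquad\text{for every }\sigma>2\alpha_v\Delta_v\,.
\end{equation}
At most $e^{N\sigma}$ configurations have $p(\bm v)>e^{-N\sigma}$, so this implies (a). The idea is that a spread-out marginal would gain more from a random perturbation than (F1) allows.

Suppose that Eq.~\ref{eq:heavy} fails. Then there is $\rho>0$ such that, along a subsequence, the set $\{\bm v:p(\bm v)\le e^{-N\sigma}\}$ has mass at least $\rho$ with probability at least $\rho$. For such weights let $\nu$ be the marginal conditioned on this set. Fix $\gamma\in(2\alpha_v\Delta_v,\sigma)$. Fix also $r\in(0,1)$ so close to $1$ that, for large $N$, at most $e^{N(\sigma-\gamma)/2}$ configurations have overlap $|R|>r$ with any given one, where $R=\bm v\cdot\bm v'/N_v$.

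With $Y$ as in (F1), let $F=\ln\sum_{\bm v}\nu(\bm v)e^{Y(\bm v)}$. Then $\E_Ye^F=e^{\gamma N/2}$, and for large $N$,
\[
\frac{\E_Ye^{2F}}{(\E_Ye^F)^2}=\sum_{\bm v,\bm v'}\nu(\bm v)\nu(\bm v')e^{\gamma NR^n}\le e^{\gamma Nr^n}+\rho^{-1}e^{-N(\sigma-\gamma)/2}\le2e^{\gamma Nr^n}\,.
\]
By the Paley-Zygmund inequality, $F\ge\gamma N/2-\ln2$ with probability at least $\frac18e^{-\gamma Nr^n}$. By Gaussian concentration, $F$ exceeds its mean by $u$ with probability at most $e^{-u^2/2\gamma N}$. Together these give $\E_YF/N\ge\gamma/2-\sqrt2\gamma r^{n/2}-o(1)$. The perturbed partition function is at least $\rho Ze^F$, and both free energies are self-averaging. So for every $n$,
\begin{equation}\label{eq:gainlower}
A_{\gamma,n}\ge A+\frac\gamma2-\sqrt2\,\gamma\,r^{n/2}\,.
\end{equation}

For an upper bound we use Lemma~\ref{lem:variation} with $t=(t_v^*+4\ln n,\,t_h^*)$. By Eq.~\ref{eq:dU} and Lemma~\ref{lem:decay},
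\[
s-U(t)\le\frac{\alpha_v}2\int_{t_v^*}^\infty(u-t_v^*)\Gamma_v'(u)\,\dd u\le\alpha_v\Delta_v\,,\qquad D_v(t_v)\le n^{-2}\,.
\]
The factor $e^{C_\beta L}$ is polynomial in $n$. We may thus take $\theta$ to be a fixed negative power of $n$ with $e^{C_\beta L}\theta\le n^{-2}$, and then $\Gamma_v^\theta(t_v)\ge1-2n^{-2}$. As in Eq.~\ref{eq:trial}, (F1) and (F2) give
\[
A_{\gamma,n}\le\mathcal J(a^\theta)+\frac\gamma2\big(1-\theta\,\Gamma_v^\theta(t_v)^n\big)\le A+\frac\gamma2-\theta\left(\frac\gamma2-\alpha_v\Delta_v-O(n^{-1})\right)\,.
\]
The deficit here is a power of $n$, whereas Eq.~\ref{eq:gainlower} allows only an exponentially small one. This contradiction proves Eq.~\ref{eq:heavy}.

\subsection{Soft Spins in the Larger Layer}
Write $y_j=\beta\lambda_j^{(h)}$. Since $A$ is differentiable, $-N^{-1}\ln p(\bm v,\bm h)\to s$ in probability. Given $W$ and $\bm v$, the quantity $-\ln p(\bm h|\bm v)$ is a sum of independent terms with means $S(y_j)$ and uniformly bounded variances. By Eq.~\ref{eq:heavy} and Theorem~\ref{thm:main}, with high probability,
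\begin{equation}\label{eq:softentropy}
\frac1N\sum_jS(y_j)\ge s-2\alpha_v\Delta_v-o(1)\ge cT\,.
\end{equation}

We next show that this entropy is carried by fields $y_j$ of order one. Let $\varphi\ge0$ be bounded, and let $\langle\cdot\rangle'$ be the thermal average with $n$ given hidden spins removed. Their weights are independent of $\langle\cdot\rangle'$, and $\cosh\ge1$. With products running over these spins,
\[
\Big[\Big\langle\prod_j\varphi(y_j)\Big\rangle\Big]=\left[\frac{\langle\prod_j\varphi(y_j)\cosh y_j\rangle'}{\langle\prod_j\cosh y_j\rangle'}\right]\le\left(CT\int\varphi(y)\cosh y\,\dd y\right)^n\,.
\]
Here we used that for fixed $\bm v$ the $y_j$ are independent Gaussians with density at most $CT$. Expanding the $n$-th moment of $N^{-1}\sum_j\varphi(y_j)$, and letting $N\to\infty$ and then $n\to\infty$, Markov's inequality shows that this average is at most $2CT\int\varphi(y)\cosh y\,\dd y$ with high probability.

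We take $\varphi(y)=S(y)\mathbf 1\{|y|>b\}$. Since $S(y)\cosh y$ is integrable, there is a constant $b$, independent of $T$, for which the last bound is at most half of the right side of Eq.~\ref{eq:softentropy}. As $S\le\ln2$, the set $\mathcal S(\bm v)=\{j:|y_j|\le b\}$ satisfies
\begin{equation}\label{eq:soft}
|\mathcal S(\bm v)|\ge cTN\qquad\text{with high probability.}
\end{equation}

To prove (b), remove only the spin $j$. For fixed $\bm v$, decompose $y_j(\bm v')=R\,y_j(\bm v)+y^\perp(\bm v')$, where the process $y^\perp$ is independent of $y_j(\bm v)$. The density of $y_j$ under $\Prob$, relative to its Gaussian law at fixed $\bm v$, is then
\[
\varrho(y)=\cosh y\ \ \E\,\frac1{\langle\cosh(Ry+y^\perp(\bm v'))\rangle'}\,.
\]
The inner average is over $\bm v'$. The outer one is over the remaining weights, a sample $\bm v$ from $\langle\cdot\rangle'$, and $y^\perp$. As $|R|\le1$, the logarithm of $\varrho(y)/\cosh y$ is $1$-Lipschitz. Hence $\varrho(y)\ge\frac12e^{-2b}\varrho(y_0)$ for all $y$ and all $|y_0|\le b$. By Eq.~\ref{eq:soft} and symmetry, $\Prob(|y_j|\le b)\ge cT$, while the Gaussian mass of $[-b,b]$ is at most $CT$. So $\varrho(y_0)\ge c$ for some $|y_0|\le b$, and (b) follows.

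\subsection{The Gap in the Smaller Layer}
The soft hidden spins adapt to the visible configuration, and this makes it costly to flip a visible spin. Let $\bm v^i$ be $\bm v$ with the spin $i$ reversed, and let $\omega_j=\beta W_{ij}v_i$. Then
\[
\mathcal B_i(\bm v):=\sum_{\bm h}\sqrt{p(\bm h|\bm v)\,p(\bm h|\bm v^i)}=\prod_j\frac{\cosh(y_j-\omega_j)}{\sqrt{\cosh y_j\,\cosh(y_j-2\omega_j)}}\,.
\]
Each factor is at most $1$, because $\ln\cosh$ is convex. With high probability $\beta|W_{ij}|\le\frac12$ for all $i,j$. A factor with $j\in\mathcal S(\bm v)$ is then at most $\exp(-\frac12\omega_j^2\sech^2(b+1))$.

For a fixed set $\mathcal S$ with $|\mathcal S|\ge cTN$, call the row $i$ \emph{weak} if $\sum_{j\in\mathcal S}W_{ij}^2<|\mathcal S|/N$. This threshold is at most half of the mean, so the rows are independently weak with probability at most $e^{-|\mathcal S|/16}$. The probability that some such $\mathcal S$ has more than $\sqrt N$ weak rows is at most $2^N(Ne^{-cTN/16})^{\sqrt N}$, which tends to zero. By Eq.~\ref{eq:soft} and the symmetry between the rows, there is therefore a constant $c_0>0$ such that the event $\mathcal G=\{\mathcal B_i(\bm v)\le e^{-2c_0/T}\}$ has high probability.

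Finally, $p(\bm v^i,\bm h)=p(\bm v,\bm h)\exp(-2\beta v_i\lambda_i^{(v)})$. By Cauchy-Schwarz,
\[
\Big\langle\mathbf 1_{\mathcal G}\,e^{-\beta v_i\lambda_i^{(v)}}\Big\rangle=\sum_{\bm v}\mathbf 1_{\mathcal G}\sqrt{p(\bm v)p(\bm v^i)}\;\mathcal B_i(\bm v)\le e^{-2c_0/T}\,.
\]
Markov's inequality gives $\Prob(v_i\lambda_i^{(v)}\le c_0)\le e^{-c_0/T}+o(1)$. This proves (c), and completes the proof of Theorem~\ref{thm:rbm}.

One consequence concerns sampling. In equilibrium, a step of block Gibbs sampling changes on average at least a fraction $cT$ of the larger layer, but only a fraction $O(e^{-c/T})$ of the smaller one.

\section{Conclusion}\label{sec:conclusion}
We have shown that the bipartite SK model shares the low-temperature exponents of the original model only when its layers are balanced. For any other ratio, the entropy is of order $T$ and resides almost entirely in the larger layer. That layer keeps a positive density of vanishing local fields, while the smaller layer develops a hard gap. The product $\Delta_v\Delta_h$ is of order $T^4$ for every ratio, and the SK law corresponds to sharing it evenly between the layers.

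Several questions remain. Our bounds determine $s(T)/T$ up to constants, and we have not shown that it converges. The lower bound in Eq.~\ref{eq:final} degenerates as $\exp(-C/(\alpha_h-\alpha_v))$ near the balanced point, where we would expect the true crossover temperature to be a power of $\alpha_h-\alpha_v$. Theorem~\ref{thm:rbm} takes $N\to\infty$ before $T\to0$, and it would be interesting to prove its analogue for the exact ground state. Lastly, in a Deep Boltzmann Machine the outer layers have fewer neighbors than the inner ones, even when all widths agree. It is natural to ask whether this imbalance is enough to make the layers alternate between gapped and gapless behavior.

\end{document}
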